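# Bayesian Markov Chain Monte Carlo: Exact Posterior Contraction and a Sharp Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian cubature returns a posterior distribution for an integral. For Sobolev kernels of order $\alpha$ on $[0,1]^d$ and states from a reversible, uniformly ergodic Markov chain, Briol et al. bounded the posterior standard deviation by $O_P(n^{-\alpha/d+\epsilon})$. We remove the $\epsilon$ and, for Matérn-type kernels, identify the leading constant. The sampler enters this constant only through its invariant density and its probability of never revisiting a state. Reversibility is not needed, and $\alpha$ need not be an integer. For bounded integration densities, uniform ergodicity can be relaxed to the mixing condition $\sum_j j^{2\alpha/d-1}\beta_j<\infty$. We show that this condition is sharp and find the exact worst rate under slower polynomial mixing.

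## 1 Introduction

This paper determines how fast, and with what constant, the Bayesian cubature posterior contracts when its states are produced by Markov chain Monte Carlo (MCMC).

### 1.1 Background

Bayesian cubature (BC) places a Gaussian process prior on an integrand $f$ and conditions on $n$ evaluations. The result is a Gaussian posterior for $\Pi[f]=\int f\pi$. Its variance $V_n$ is also the squared worst-case error of the optimally weighted cubature rule.

Theorem 1 of Briol, Oates, Girolami, Osborne and Sejdinovic (2019) concerns BC with MCMC states (BMCMC). It assumes that $\pi$ is bounded away from zero on $[0,1]^d$, that the kernel generates a Sobolev space of integer order $\alpha>d/2$, and that the chain is reversible, uniformly ergodic and targets $\pi$. It concludes that $V_n^{1/2}=O_P(n^{-\alpha/d+\epsilon})$, and that the posterior mass at distance $\delta$ or more from $\Pi[f]$ is $O_P(\exp(-C_\delta n^{2\alpha/d-\epsilon}))$.

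The later improvements known to us concern independent states. Ehler, Gräf and Oates (2019) obtained a logarithmic loss on closed manifolds. Krieg and Sonnleitner (2024) obtained the optimal order $n^{-\alpha/d}$ for uniform states; see also Mahsereci and Karvonen (2026, Thm. 5.7). For states drawn from a density $q$, Bandoni, Robert and Stoehr (2026) proved an upper bound of order
$$(n/\log n)^{-\alpha/d}\Big(\int\pi^2q^{-2\alpha/d}\Big)^{1/2}.$$
Their result also covers some unbounded domains and vanishing sampling densities, which we do not treat. They left open whether the minimiser of this bound minimises the leading constant of the error itself.

Exact constants are known for lattices (Stein, 1995), for regular designs on an interval (Ritter, 2000), and for the simpler problem of random quantisation (Cohort, 2004).

### 1.2 Contributions

We first prove the limit law
$$n^{2\alpha/d}\,V_n\;\longrightarrow\;\lambda\,\kappa_{\alpha,d}\int\frac{\pi(x)^2}{\{q(x)e(x)\}^{2\alpha/d}}\,dx .$$
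Here $\lambda$ is the high-frequency amplitude of the kernel, $q$ is the invariant density of the sampler, and $e(x)$ is the probability of never returning to $x$. The constant $\kappa_{\alpha,d}$ depends only on $\alpha$ and $d$. To our knowledge the limit is new for $d\ge2$ even for independent uniform states, and for Markov chains the $\epsilon$-free order is new as well.

We then determine how slowly a sampler may mix before the optimal order is lost, and what replaces that order.

### 1.3 Outline

Sec. 2 fixes the setting and Sec. 3 states the theorems. Sec. 4 draws consequences for the prior and the sampler, Sec. 5 works out an explicit case, and Sec. 6 concludes. The main proofs are in Supplement A.

## 2 Background

**Set-Up:** Let $\pi$ be a probability density on $\mathcal X=[0,1]^d$. Fix a real number $\alpha>d/2$ and put
$$p=2\alpha/d>1 .$$

**Notation:** Write $I=(0,1)^d$, and $|A|$ for the volume of $A$. With the unitary Fourier transform, set $|f|_\alpha^2=\int|\xi|^{2\alpha}|\hat f(\xi)|^2d\xi$. The Sobolev space $H^\alpha(\mathbb R^d)$ has norm $\|f\|^2=\|f\|_{L^2}^2+|f|_\alpha^2$, and $\mathcal H_\alpha$ is its restriction to $\mathcal X$. (Briol et al. weight the Sobolev norm by $\pi$. The two norms are equivalent when $\pi$ is bounded above and below, and upper bounds on $V_n$ transfer to the weighted norm whenever $\pi$ is bounded below.)

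### 2.1 Bayesian Cubature

Let $k$ be a kernel whose reproducing kernel Hilbert space $\mathcal H$ on $\mathcal X$ is norm-equivalent to $\mathcal H_\alpha$. Let $X_n=\{x_1,\dots,x_n\}$, with duplicates discarded. Conditioning $g\sim\mathcal N(0,k)$ on $g=f$ on $X_n$ gives a posterior $\mathbb P_n$. Under it, $\Pi[g]$ is Gaussian with mean $\hat\Pi_n[f]$ and variance $V_n$.

For exact constants we use the following assumption, which holds for Matérn kernels of smoothness $\alpha-d/2$.

**(K)** $k(x,y)=\Phi(x-y)$, and the spectral density $S(\xi)=\int\Phi(z)e^{-i\xi\cdot z}dz$ satisfies $S(\xi)\asymp(1+|\xi|)^{-2\alpha}$ and $|\xi|^{2\alpha}S(\xi)\to\lambda$ as $|\xi|\to\infty$.

### 2.2 Cubature Rules in Hilbert Spaces

The variance $V_n$ is the squared distance from the kernel mean to the span of the $k(\cdot,x_i)$. This gives the standard identities
$$V_n=\min_{w}\Big\|\Pi-\sum_iw_i\delta_{x_i}\Big\|_{\mathcal H^*}^2=\sup\{\Pi[f]^2:\|f\|_{\mathcal H}\le1,\ f|_{X_n}=0\}.\tag{1}$$
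For $f\in\mathcal H$, the posterior mean $f_n$ is the orthogonal projection of $f$ onto the same span. Hence
$$|\hat\Pi_n[f]-\Pi[f]|\le V_n^{1/2}\,\|f-f_n\|_{\mathcal H}.\tag{2}$$
The last factor is at most $\|f\|_{\mathcal H}$, and it tends to zero if the states are dense.

### 2.3 Selection of States

Unless stated otherwise, $(x_i)$ is a stationary sequence in $\mathcal X$ with marginal density $q$, and $\mathbb P,\mathbb E$ refer to its law. The mixing coefficient $\beta_j$ is the supremum over $i$ of the total variation distance between the joint law of $(x_1,\dots,x_i)$ and $(x_{i+j},x_{i+j+1},\dots)$ and the product of their laws.

For a Markov chain with transition kernel $P$,
$$\beta_j=\int\|P^j(x,\cdot)-q\|_{\rm TV}\,q(x)\,dx.$$
The chain is uniformly ergodic if $\sup_x\|P^j(x,\cdot)-q\|_{\rm TV}\to0$, in which case the decay is geometric.

## 3 Methods

Sec. 3.1 defines the quantities in the limit and Sec. 3.2 states the results.

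### 3.1 Distinct States and the Poisson Constant

Define
$$e(x)=\mathbb P(x_i\ne x_1\text{ for all }i\ge2\mid x_1=x),\qquad \rho=qe,\qquad J=\int_{\mathcal X}\pi^2\rho^{-p}.$$
The function $\rho$ is the rate at which the sampler produces distinct states. For Metropolis–Hastings with a proposal density, $e(x)$ is the probability of accepting a move from $x$. If the transition kernel has no atoms, then $e\equiv1$. Escape probabilities play a similar role in the Kesten–Spitzer–Whitman theorem on the range of a random walk (Spitzer, 1964), and the law of accepted Metropolis–Hastings states appears in Douc and Robert (2011).

For an open cube $Q$ and a finite set $X$, let
$$T(Q,X)=\sup\Big\{\Big(\int f\Big)^2: f\in H^\alpha(\mathbb R^d),\ |f|_\alpha\le1,\ f=0\text{ on }X\cup Q^c\Big\}.$$
Let $\mathcal P_u$ be a Poisson process of intensity $u$ on $I$.

**Proposition 1.** *The limit $\kappa=\kappa_{\alpha,d}=\lim_{u\to\infty}u^p\,\mathbb E\,T(I,\mathcal P_u)$ exists and lies in $(0,\infty)$.*

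### 3.2 Theoretical Properties

#### 3.2.1 Bayesian Markov Chain Monte Carlo

**Theorem 1 (Exact asymptotics for BMCMC).** *Suppose that $q$ is bounded away from zero and that one of the following holds:*

*(a) $\pi$ is bounded and $\sum_j j^{p-1}\beta_j<\infty$;*

*(b) the states form a uniformly ergodic Markov chain and $\int\pi^2/q<\infty$.*

*Then $0<J<\infty$, and $\mathbb P(c_1J\le n^pV_n\le c_2J)\to1$ for constants $c_1,c_2>0$ depending only on the kernel. Under (K),*
$$n^{p}\,V_n\to\lambda\kappa J\qquad\text{in }L^1(\mathbb P).$$
*For a Markov chain started from any law $\mu$ with $\|\mu P^j-q\|_{\rm TV}\to0$, the same conclusions hold with convergence in probability.*

Case (b) with $q=\pi$ includes every sampler and every density allowed in Theorem 1 of Briol et al. Their contraction bound becomes an asymptotic equality.

**Corollary 1 (Exact contraction).** *In the setting of Theorem 1, assume (K) and let $f\in\mathcal H$ and $\delta>0$. Then, in probability,*
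$$n^{-2\alpha/d}\log\mathbb P_n\{|\Pi[g]-\Pi[f]|\ge\delta\}\to-\frac{\delta^2}{2\lambda\kappa J},$$
*and the posterior law of $n^{\alpha/d}(\Pi[g]-\Pi[f])$ converges in total variation to $\mathcal N(0,\lambda\kappa J)$.*

The proof of Theorem 1 splits $V_n$ into local problems on small cubes, inside which the states are nearly Poisson. Measuring holes in the design on average, rather than by the largest one, is the idea of Krieg and Sonnleitner (2024). Local Poisson approximation is standard in geometric probability (Penrose and Yukich, 2003). The quantity $T$ is a higher-order torsional rigidity, and related problems arise in the homogenisation of perforated domains (Giunti, 2021; Sato, 2026).

#### 3.2.2 Sharpness of the Mixing Condition

Let $a$ be a continuous, strictly increasing distribution function on $[0,1]$ with $a(0)=0$, and let $s(x)=\|x\|_\infty^d$. Define a chain $P_a$ as follows. From $x$, draw $u$ with distribution function $a$. If $s(x)>u$, move to a uniform point of $\{s>u\}$; otherwise stay at $x$.

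**Theorem 2 (Slow mixing).**

*(i) The chain $P_a$ is reversible for the uniform law, and $\beta_j\asymp\int_0^1(1-a(u))^jdu$. In particular, $a(u)=u^{1/b}$ gives $\beta_j\asymp j^{-b}$. If $\pi\equiv1$ and $\sum_jj^{p-1}\beta_j=\infty$, then $n^pV_n\to\infty$ in probability.*

*(ii) Let $0<b<p$ and $\gamma=b(p+1)/(b+1)$, so that $\gamma<p$. If $\pi$ is bounded, $q$ is bounded away from zero and $\beta_j=O(j^{-b})$, then $V_n=O_P(n^{-\gamma})$. For $\pi\equiv1$ and the chain $P_a$ with $a(u)=u^{1/b}$, also $1/V_n=O_P(n^{\gamma})$.*

#### 3.2.3 Summary

Polynomial mixing $\beta_j=O(j^{-b})$ guarantees the optimal order if and only if $b>2\alpha/d$. Within the family $P_a$, the summability condition in Theorem 1(a) is necessary as well as sufficient.

## 4 Implementation

### 4.1 Prior Specification

The prior enters the limit only through $\alpha$ and $\lambda$. For a Matérn kernel, $\lambda$ is proportional to the prior variance divided by the length-scale raised to the power $2\alpha-d$. Only this combination affects the asymptotic width of credible intervals. By (2), for fixed $f\in\mathcal H$ their frequentist coverage tends to one.

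### 4.2 Choice of Sampler

Briol et al. (2017) drew attention to the choice of $q$. For the asymptotic posterior variance, it reduces to Hölder's inequality:
$$\int\pi^{2/(p+1)}=\int(\pi^2\rho^{-p})^{1/(p+1)}\rho^{p/(p+1)}\le J^{1/(p+1)}\Big(\int\rho\Big)^{p/(p+1)}.$$
Since $\int\rho\le1$, we get $J\ge(\int\pi^{2/(p+1)})^{p+1}$. Equality holds exactly when $e\equiv1$ and $q\propto\pi^{2d/(2\alpha+d)}$.

This is the density proposed by Bandoni et al. (2026). When $\pi$ is bounded above and below, it therefore minimises the true leading constant among all samplers covered by Theorem 1. This answers their question for these random designs on the cube.

## 5 Results

We illustrate the limit in a case where $\kappa$ is elementary. For $d=\alpha=1$, $T(I,X)$ is one twelfth of the sum of the cubed gaps of $X$. With $j$ uniform points this has mean $1/\{2(j+2)(j+3)\}$, so $\kappa_{1,1}=1/2$.

The kernel $k(x,y)=\exp(-|x-y|)$ has $\lambda=2$. Take $\pi$ bounded away from zero, and a uniformly ergodic Metropolis–Hastings chain that targets $\pi$ using a proposal density. Then
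$$n^2V_n\to\int_0^1e(x)^{-2}\,dx,$$
where $e$ is the acceptance probability. To first order, the posterior variance is governed by rejections and is otherwise unaffected by autocorrelation.

## 6 Conclusion

The BMCMC posterior contracts at the optimal order, with an identified constant, under a sharp mixing condition.

**Theory:** We have no closed form for $\kappa_{\alpha,d}$ when $d\ge2$, and no rate of convergence in Theorem 1. Unbounded domains and misspecified smoothness are not covered.

**Methodology:** The limit holds for a fixed sampler. It favours high acceptance probabilities, but a chain with very small steps may need a very large $n$ before the limit is informative.

# Supplement

## A Proof of Theoretical Results

Cubes are open and axis-parallel, and partitions are understood up to null sets. Constants $c,C$ may change from line to line. They never depend on $n$ or on the parameters $\eta,K,t$ below unless indicated.

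For finite $X\subset\mathcal X$ and $\sigma\in L^1(\mathcal X)$, define
$$D(\sigma,X)=\sup\Big\{\int f\sigma:\ f\in H^\alpha(\mathbb R^d),\ \|f\|\le1,\ f|_X=0\Big\}.$$
This is a seminorm in $\sigma$, it decreases when points are added, and it is at most $C\|\sigma\|_{L^1}$. By (1), $V_n^0=D(\pi,X_n)^2$ is the posterior variance for the spectral density $S_0(\xi)=(1+|\xi|^{2\alpha})^{-1}$, and $V_n\asymp V_n^0$.

The first lemma is an instance of the principle that only high frequencies matter in kriging (Stein, 1999).

**Lemma 1 (Change of kernel).** *If (K) holds and the states are dense, then $V_n/V_n^0\to\lambda$.*

*Proof.* Let $\nu_n=\Pi-\hat\Pi_n$ be the error measure for $S_0$, so that $V_n^0=\int S_0|\hat\nu_n|^2$. Apply (2) to $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, whose $\mathcal H_\alpha$ norms are locally bounded in $\xi$. Dominated convergence gives $\int_{|\xi|\le R}|\hat\nu_n|^2=o(V_n^0)$ for every $R$. Since $S/S_0\to\lambda$ at infinity, (1) gives
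$$V_n\le\int S|\hat\nu_n|^2\le(\lambda+o(1))V_n^0.$$
Exchanging the two kernels gives the reverse inequality. ∎

### A.1 Deterministic Estimates

Write $\alpha=m+\theta$ with $m$ an integer and $0\le\theta<1$. Let $\nabla^mf$ be the full tensor of derivatives of order $m$. Define
$$\mathcal E_f(A)=\begin{cases}\displaystyle\int_A|\nabla^mf|^2,&\theta=0,\\[2mm] \displaystyle c_\theta\int_A\int_{\mathbb R^d}\frac{|\nabla^mf(x)-\nabla^mf(y)|^2}{|x-y|^{d+2\theta}}\,dy\,dx,&\theta>0.\end{cases}$$
Here $c_\theta$ is the usual normalisation, so that $\mathcal E_f$ is a measure of total mass $|f|_\alpha^2$.

For a cube $B=z+\ell I$, let $\|f\|_B$ be the $H^\alpha(I)$ norm of $f(z+\ell\,\cdot)$, and let $X^B=(X\cap B-z)/\ell$. We use the Sobolev embedding $\sup_B|f|\le C\|f\|_B$. We also use the Bramble–Hilbert lemma of integer or fractional order (Dupont and Scott, 1980). After scaling, it provides a polynomial $\phi$ of degree less than $\alpha$ with
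$$\|f-\phi\|_B^2\le C|B|^{p-1}\mathcal E_f(B).$$

Polynomials of this degree satisfy $\sup_I|\nabla\phi|\le C\sup_I|\phi|$. So we can fix a power of two $N\ge2$ such that $\sup_B|\phi|\le2\max_{X\cap B}|\phi|$ whenever $X$ meets each of the $N^d$ congruent subcubes of $B$. We then call $B$ *covered*.

If $B$ is covered and $f|_X=0$, then $\|\phi\|_B\le C\sup_B|\phi|\le C\|f-\phi\|_B$. Therefore
$$\|f\|_B^2\le C|B|^{p-1}\mathcal E_f(B).\tag{3}$$

If $f$ vanishes outside $I$, then its zeros cover any cube of side $2N$ containing $I$, so (3) gives $\|f\|\le C|f|_\alpha$. Such functions therefore form a Hilbert space under $|\cdot|_\alpha$ with a continuous reproducing kernel. It follows that $T(I,X)$ is bounded, and it is measurable in $X$ by the analogue of (1). Scaling gives
$$T(Q,X)=|Q|^{p+1}T(I,X^Q).\tag{4}$$

Starting from $I$, split a dyadic cube into its $2^d$ children whenever all the children are covered. The process stops because $X$ is finite. Call the final cubes *leaves*, and let $v_X(x)$ be the volume of the leaf containing $x$. Every leaf of volume $v$ contains an empty dyadic cube of volume $v/(2N)^d$.

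**Lemma 2 (Leaf bound).** *If $f|_X=0$, then $\sum_{B\text{ leaf}}|B|^{1-p}\|f\|_B^2\le C\|f\|^2$. Consequently $D(\sigma,X)^2\le C\int\sigma^2v_X^p$.*

*Proof.* The first claim is trivial if $I$ is the only leaf. Otherwise the leaves are disjoint and covered, and we sum (3). Since $\int_Bf^2\le|B|\,\|f\|_B^2$, we obtain $\int f^2v_X^{-p}\le C\|f\|^2$. Cauchy–Schwarz gives the second claim. ∎

Now fix $\eta\in(0,1/4)$ and partition $\mathcal X$ into congruent cubes $Q$ of side $\ell$. Let $Q'$ and $Q''$ be the concentric cubes of sides $(1-\eta)\ell$ and $(1-2\eta)\ell$. Given an integer $K$, call $Q$ *good* if each of its $K^d$ congruent subcubes is covered.

**Lemma 3 (Decoupling).** *There is $K=K(\eta)$ such that the following holds for every $\ell$, every $X$, and every $\sigma$ equal to a constant $\sigma_Q$ on each $Q$. With*
$$\Sigma=\sum_{Q\text{ good}}\sigma_Q^2\,T(Q',X),\qquad A=\mathcal X\setminus\bigcup_{Q\text{ good}}Q'',$$
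*we have*
$$(1+\eta)^{-1}\Sigma^{1/2}\le D(\sigma,X)\le(1+\eta)\Sigma^{1/2}+C\Big(\int_A\sigma^2v_X^p\Big)^{1/2}.$$

*Proof.* Let $Q$ be good and $f|_X=0$. Summing (3) over the $K^d$ subcubes gives
$$\mathcal L_Q(f):=\sum_{0\le j<\alpha}\ell^{j-\alpha}\|\nabla^jf\|_{L^2(Q)}\le\varepsilon_K\,\mathcal E_f(Q)^{1/2},\tag{5}$$
where $\varepsilon_K=C\sum_{j<\alpha}K^{j-\alpha}\to0$ as $K\to\infty$.

*Upper bound.* Take cut-offs $\chi=\chi_Q\in C_c^\infty(Q')$ with $0\le\chi\le1$, $\chi=1$ on $Q''$, and $|\nabla^j\chi|\le C_\eta\ell^{-j}$ for $j\le m+1$. We claim that
$$|\chi f|_\alpha\le\mathcal E_f(Q)^{1/2}+C_\eta\mathcal L_Q(f).\tag{6}$$

Write $\nabla^m(\chi f)=\chi F+R$ with $F=\nabla^mf$. The remainder $R$ involves only derivatives of $f$ of order less than $m$. For $\theta=0$, (6) follows from the Leibniz rule. For $\theta>0$, the Leibniz rule gives
$$|R|_\theta\le\ell^{-\theta}\|R\|_{L^2}+\ell^{1-\theta}\|\nabla R\|_{L^2}\le C_\eta\mathcal L_Q(f).$$
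Separating the cases $\chi(x)\ge\chi(y)$ and $\chi(x)<\chi(y)$, we also have
$$|\chi F(x)-\chi F(y)|\le\min\{\chi(x),\chi(y)\}\,|F(x)-F(y)|+|\chi(x)-\chi(y)|\,\big(|1_QF(x)|+|1_QF(y)|\big).$$
In the double integral defining $|\chi F|_\theta$, the first term contributes at most $\mathcal E_f(Q)^{1/2}$. The second contributes at most $C_\eta\ell^{-\theta}\|F\|_{L^2(Q)}$, because
$$\sup_x\int|\chi(x)-\chi(y)|^2|x-y|^{-d-2\theta}dy\le C_\eta\ell^{-2\theta}.$$
This proves (6).

For large $K$, (5) and (6) give $|\int\chi_Qf|\le(1+\eta)\,T(Q',X)^{1/2}\mathcal E_f(Q)^{1/2}$. Now decompose
$$\int f\sigma=\sum_{Q\text{ good}}\sigma_Q\int\chi_Qf+\int f\sigma\Big(1-\sum_{Q\text{ good}}\chi_Q\Big).$$
Apply Cauchy–Schwarz and $\sum_Q\mathcal E_f(Q)\le\|f\|^2$ to the sum, and Lemma 2 to the last integral.

*Lower bound.* For good $Q$, let $f_Q$ be the Riesz representer of integration among functions vanishing on $X\cup(Q')^c$. Thus $\int f_Q=|f_Q|_\alpha^2=T(Q',X)$. Put $f=\sum_{Q\text{ good}}\sigma_Qf_Q$. Then $f|_X=0$ and $\int f\sigma=\Sigma$. By (5), $\|f\|_{L^2}^2\le\varepsilon_K^2\Sigma$.

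If $\theta=0$, then $|f|_\alpha^2=\Sigma$. If $\theta>0$, the supports of the $f_Q$ are at least $\eta\ell$ apart, so the cross terms in $|f|_\alpha^2$ total at most
$$2c_\theta\iint_{|x-y|\ge\eta\ell}\frac{|\nabla^mf(x)|\,|\nabla^mf(y)|}{|x-y|^{d+2\theta}}\,dx\,dy\le C_\eta\ell^{-2\theta}\|\nabla^mf\|_{L^2}^2\le C_\eta\varepsilon_K^2\Sigma.$$
Here we used Young's inequality and then (5). In both cases $\|f\|^2\le(1+\eta)^2\Sigma$ for large $K$, which gives the lower bound. ∎

### A.2 Probabilistic Estimates

Write $v_n=v_{X_n}$ and $W_n=(nv_n)^p$.

**Lemma 4 (Empty cubes).** *Suppose $q\ge q_0>0$. There is a non-increasing function $\omega\le1$ such that, for every partition into congruent cubes of volume $v$, the union $U_n$ of the cubes missing $X_n$ satisfies $\mathbb E|U_n|\le\omega(nv)$. Moreover:*

*(i) if $\sum j^{p-1}\beta_j<\infty$, then $\int_0^\infty t^{p-1}\omega(t)\,dt<\infty$, the states are almost surely dense, and $(W_n)$ is uniformly integrable with respect to $\mathbb P\otimes dx$;*

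*(ii) if $\beta_j=O(j^{-b})$ with $0<b<p$, then $\omega(t)\le Ct^{-b}$.*

*Proof.* Put $u_n=\mathbb E|U_n|$, which is non-increasing with $u_0=1$. For any lag $r\ge1$,
$$|U_{n+r}|\le|U_n|-v\,1\{x_{n+r}\in U_n\},\qquad\mathbb P(x_{n+r}\in U_n)\ge q_0u_n-\beta_r.$$
Hence $u_{n+r}\le(1-q_0v)u_n+v\beta_r$. Let $c_0=(p+1)(\log2)/q_0$. Iterating $L=\lceil c_0/v\rceil$ times gives
$$u_{n+Lr}\le2^{-p-1}u_n+\beta_r/q_0.$$
Use this successively with $r=1,2,4,\dots$. We obtain $u_{L(2^i-1)}\le\omega_i$, where
$$\omega_0=1,\qquad\omega_{i+1}=2^{-p-1}\omega_i+\beta_{2^i}/q_0.$$
Since $Lv\le c_0+1$, we may take $\omega(t)$ to be the minimum of $1$ and those $\omega_i$ with $(c_0+1)2^i\le t$.

In case (ii), the recursion gives $\omega_i=O(2^{-ib})$. In case (i), monotonicity of $\beta_j$ gives $\sum_i2^{ip}\beta_{2^i}<\infty$, and the recursion gives $\sum_i2^{ip}\omega_i<\infty$. This is the integral bound. Density follows because $u_n\to0$ for every partition.

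Each leaf contains an empty dyadic cube of comparable volume. So, for dyadic volumes $v=2^{-jd}$,
$$\mathbb E|\{v_n=v\}|\le C\omega(cnv).\tag{7}$$
Multiply by $(nv)^p$ and sum over $nv>R$. This gives
$$\mathbb E\int W_n1\{W_n>R^p\}\le C\int_{cR/2}^\infty t^{p-1}\omega(t)\,dt,$$
which proves uniform integrability. ∎

**Lemma 5 (Local Poisson law).** *Suppose $\beta_j\to0$. Partition $\mathcal X$ into congruent cubes $Q$ of volume $h_n$, where $nh_n\to t\in(0,\infty)$. Let $w$ be bounded and measurable on $\mathcal X$, and let $F$ be bounded and measurable on finite subsets of $I$. Then*
$$\Lambda_n(X_n):=\sum_QF(X_n^Q)\int_Qw\;\longrightarrow\;\int w(x)\,\mathbb EF(\mathcal P_{t\rho(x)})\,dx\qquad\text{in }L^1(\mathbb P).$$

*Proof.* Assume $|w|,|F|\le1$. Then
$$|\Lambda_n(X)-\Lambda_n(X')|\le2h_n\,\#(X\triangle X').\tag{8}$$
The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. In particular, $\varphi(u)=\mathbb EF(\mathcal P_u)$ is Lipschitz.

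*Independent blocks.* Fix $r$. Divide time into $L=\lfloor n/(r^2+r)\rfloor$ blocks of length $r^2$, separated by gaps of length $r$. Berbee's (1979) coupling gives, on an enlarged probability space, independent copies $\Xi_1,\dots,\Xi_L$ of the set $X_{r^2}$. Each differs from the corresponding block with probability at most $\beta_r$. By (8), replacing $X_n$ with $\bigcup_j\Xi_j$ changes $\Lambda_n$ by at most $Ct(1/r+\beta_r)+o(1)$ in $L^1(\mathbb P)$.

Count each point of a block at its last visit within the block. This shows that $\mathbb E\,\#(\Xi_1\cap A)=\int_A\psi$, where
$$\psi=q\sum_{j=0}^{r^2-1}e_j,\qquad e_j(x)=\mathbb P(x_2,\dots,x_{j+1}\ne x_1\mid x_1=x).$$
Since $e_j\downarrow e$, the functions $\rho_r=\psi/(r^2+r)$ converge to $\rho$ in $L^1$ as $r\to\infty$.

*Removing close pairs.* Replace a block by the empty set if two distinct points of it lie in the same cube. The distinct points of a finite set are a positive distance apart, so this has probability $o(1)$ as $n\to\infty$. Let $Y$ be the union of the modified blocks. By (8), the modification changes $\Lambda_n$ by $o(1)$ in $L^1(\mathbb P)$. The intensity $\psi_n$ of a modified block satisfies $\psi_n\le\psi$ and $\psi_n\to\psi$ in $L^1$. Thus $Lh_n\psi_n\to t\rho_r$ in $L^1$.

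*The mean.* Put $z_Q=\int_Q\psi_n$. The set $Y\cap Q$ consists of a $\mathrm{Bin}(L,z_Q)$ number of independent points with density proportional to $\psi_n$ on $Q$. The total variation distance from $\mathrm{Bin}(L,z)$ to $\mathrm{Po}(Lz)$ is at most $z$ (Barbour and Hall, 1984). So, for $x\in Q$,
$$|\mathbb EF(Y^Q)-\varphi(t\rho_r(x))|\le2z_Q+\frac2{h_n}\int_Q|Lh_n\psi_n(y)-t\rho_r(x)|\,dy.$$
The integral of the right side over $x\in\mathcal X$ tends to zero. This follows from $\sum_Qz_Q\le r^2$, the convergence $Lh_n\psi_n\to t\rho_r$, and continuity of translation in $L^1$. Hence $\mathbb E\Lambda_n(Y)\to\int w\,\varphi(t\rho_r)$.

*The variance.* Changing one block changes $\Lambda_n(Y)$ by at most $4r^2h_n$. By the Efron–Stein inequality, the variance is $O(Lr^4h_n^2)$, which tends to zero.

Let $n\to\infty$ and then $r\to\infty$. ∎

The next lemma is needed only for unbounded $\pi$.

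**Lemma 6 (Unbounded weights).** *For a stationary, uniformly ergodic chain with $q\ge q_0>0$, and for $n\ge3$,*
$$\mathbb E\,D(\sigma,X_n)^2\le Cn^{-p}\int\sigma^2/q,$$
*with $C$ independent of $\sigma$.*

*Proof.* Let $\Delta$ be the projection onto constants in $L^2(q)$. The operator $P^j-\Delta$ has norm at most $2$ on $L^1(q)$ and geometrically small norm on $L^\infty(q)$. By the Riesz–Thorin theorem, its norm on $L^2(q)$ is geometrically small. Hence
$$\operatorname{Var}\sum_{i=1}^L\phi(x_i)\le CL\int\phi^2q.\tag{9}$$

Choose $r$ with $\|P^r-\Delta\|_{L^2(q)\to L^2(q)}\le1/2$. If $\phi$ has unit norm in $L^2(q)$ and vanishes on $B$, then $(\Delta\phi)^2\le1-q_0|B|$. Therefore
$$\|P^r\phi\|_{L^2(q)}^2\le(\Delta\phi)^2+\tfrac14\{1-(\Delta\phi)^2\}\le1-\tfrac34q_0|B|.$$
Iterating along every $r$th state gives $\mathbb P(X_L\cap B=\emptyset)\le C\exp(-cL|B|)$. Thus $\mathbb P(v_L(x)=v)\le C\exp(-cLv)$ for almost every $x$. Summing over dyadic $v$ and using $p>1$ gives
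$$\mathbb E\,v_L(x)^{p-1}\le CL^{1-p}.\tag{10}$$

Take $L=\lfloor n/3\rfloor$ and keep only $X_L$ and the last $L$ states, denoted $y_1,\dots,y_L$. Treating these two groups as independent changes $\mathbb ED^2$ by at most
$$C\beta_L\|\sigma\|_{L^1}^2\le Cn^{-p}\int\sigma^2/q.$$
So assume that they are independent, and define
$$\nu(f)=\int f\sigma-\frac1L\sum_{i=1}^L\frac{f(y_i)\sigma(y_i)}{q(y_i)}.$$

For a leaf $B$ of $X_L$, let $(\phi_j)$ be an orthonormal basis for $\|\cdot\|_B$, and put $Z_B^2=\sum_j\nu(\phi_j1_B)^2$. The Sobolev embedding gives $\sum_j\phi_j^2\le C$. So (9) gives $\mathbb E[Z_B^2\mid X_L]\le CL^{-1}\int_B\sigma^2/q$.

If $f$ vanishes on both groups of states, Lemma 2 gives
$$\int f\sigma=\nu(f)\le\sum_B\|f\|_BZ_B\le C\|f\|\Big(\sum_B|B|^{p-1}Z_B^2\Big)^{1/2}.$$
Hence $\mathbb ED^2\le CL^{-1}\int(\sigma^2/q)\,\mathbb Ev_L^{p-1}$, and (10) completes the proof. ∎

### A.3 Proof of Proposition 1 and Theorem 1

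**Step 1: the local sums.** This step assumes only that $\beta_j\to0$. Let $\sigma$ be bounded. Fix $\eta$, $K=K(\eta)$ and $t>0$, and take partitions with $nh_n\to t$. Let $\sigma_n$ be the cube-wise average of $\sigma$. Then $\sigma_n$ is uniformly bounded and converges to $\sigma$ in $L^1$. Let $\Sigma_n$ and $A_n$ be the quantities in Lemma 3 for $\sigma_n$ and $X_n$. Put
$$F_\eta(Z)=1\{I\text{ is good for }Z\}\,T(I',Z),\qquad G_\eta(u)=u^p\,\mathbb EF_\eta(\mathcal P_u).$$
By (4), Lemma 5 and $F_\eta(\emptyset)=0$, we have in $L^1(\mathbb P)$
$$n^p\Sigma_n=(nh_n)^p\sum_QF_\eta(X_n^Q)\int_Q\sigma_n^2\;\longrightarrow\;M(\eta,t):=\int_{\rho>0}\sigma^2\rho^{-p}\,G_\eta(t\rho).\tag{11}$$

The probability $\zeta_\eta(u)$ that $I$ is not good for $\mathcal P_u$ is at most $(KN)^d\exp(-u/(KN)^d)$. Write $\kappa(u)=u^p\,\mathbb ET(I,\mathcal P_u)$ and $\tau=(1-\eta)^d$. Since $T(I,\cdot)$ is bounded, (4) gives
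$$G_\eta(u)-\tau\kappa(\tau u)\to0\qquad(u\to\infty).\tag{12}$$

**Step 2: the remainder.** Now assume $q\ge q_0>0$ and $\sum j^{p-1}\beta_j<\infty$. Lemma 5 with $F(Z)=1\{Z=\emptyset\}$, together with Lemma 4, gives $\int\exp(-t\rho)\le\omega(t/2)$. Integrating against $t^{p-1}dt$ yields
$$\int\rho^{-p}<\infty.\tag{13}$$
In particular $\rho>0$ almost everywhere. Lemma 5 also gives
$$\limsup_n\mathbb E|A_n|\le2d\eta+\int\zeta_\eta(t\rho),$$
which is less than $3d\eta$ for large $t$.

Put $D_n=n^{p/2}D(\sigma,X_n)$ and $D_n'=n^{p/2}D(\sigma_n,X_n)$. By Lemma 2 and the uniform integrability of $W_n$, we have $\mathbb E(D_n')^2\le C$ and
$$\mathbb E|D_n-D_n'|^2\le n^p\,\mathbb E\,D(\sigma-\sigma_n,X_n)^2\le C\,\mathbb E\int(\sigma-\sigma_n)^2W_n\to0.\tag{14}$$
Lemma 3 gives $n^p\,\mathbb E\Sigma_n\le C$, hence $M(\eta,t)\le C$. It also gives
$$|D_n'-(n^p\Sigma_n)^{1/2}|\le\eta\,(n^p\Sigma_n)^{1/2}+C\Big(\int_{A_n}W_n\Big)^{1/2}.$$
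Combine this with (11), (14) and uniform integrability. We obtain
$$\limsup_{t\to\infty}\ \limsup_{n\to\infty}\ \|D_n-M(\eta,t)^{1/2}\|_{L^2(\mathbb P)}\le\varepsilon(\eta),\tag{15}$$
where $\varepsilon(\eta)\to0$ as $\eta\to0$.

**Step 3: the constant.** Apply Steps 1 and 2 to independent uniform states with $\sigma\equiv1$. Then $\rho\equiv1$ and $M(\eta,t)=G_\eta(t)$, so $G_\eta$ is bounded.

By (15), $D_n$ is Cauchy in $L^2(\mathbb P)$ and its variance tends to zero. It therefore converges to a constant, which we call $\kappa^{1/2}$. Using (15) again,
$$\lim_{\eta\to0}\ \limsup_{u\to\infty}|G_\eta(u)-\kappa|=0.\tag{16}$$
Together with (12), this shows that $\kappa(u)\to\kappa$.

The lower bound in Lemma 3 gives $\kappa\ge(1+\eta)^{-2}G_\eta(1)$. This is positive, because $T>0$ and $I$ is good for $\mathcal P_1$ with positive probability. Proposition 1 is proved.

**Step 4: case (a).** Return to the general sequence of Step 2. By (13), (16) and dominated convergence,
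$$\lim_{\eta\to0}\ \limsup_{t\to\infty}\Big|M(\eta,t)-\kappa\int\sigma^2\rho^{-p}\Big|=0.$$
So (15) gives, for every bounded $\sigma$,
$$n^{p/2}D(\sigma,X_n)\to\Big(\kappa\int\sigma^2\rho^{-p}\Big)^{1/2}\qquad\text{in }L^2(\mathbb P).\tag{17}$$
Taking $\sigma=\pi$ shows that $n^pV_n^0\to\kappa J$ in $L^1(\mathbb P)$, with $0<J<\infty$. The assertions about $V_n$ follow from $V_n\asymp V_n^0$ and Lemma 1.

**Step 5: case (b).** The coefficients $\beta_j$ decay geometrically, so (17) applies to $\pi_R=\min(\pi,R)$. By Lemma 6,
$$\kappa\int\pi_R^2\rho^{-p}\le C\int\pi^2/q,\qquad\sup_{n\ge3}\,n^p\,\mathbb E\,D(\pi-\pi_R,X_n)^2\to0\quad(R\to\infty).$$
Monotone convergence gives $J<\infty$. The triangle inequality extends (17) to $\sigma=\pi$, and we conclude as in Step 4.

**Step 6: other initial laws.** The law of $(x_i)_{i>j}$ is within $\|\mu P^j-q\|_{\rm TV}$ of the stationary law. In particular, the states are still almost surely dense. It therefore suffices to show that adding an arbitrary set $Y$ of at most $j$ points to the stationary sample leaves the limit in probability unchanged.

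Adding points can only decrease $D$. For the other direction, take $\sigma=\pi_R$, with $R\ge\sup\pi$ in case (a). Then
$$D(\pi,X_n\cup Y)\ge D(\sigma_n,X_n\cup Y)-D(\sigma-\sigma_n,X_n)-D(\pi-\pi_R,X_n).$$
By (8), adding $Y$ does not change the limit (11). Lemma 3 and (14) therefore give
$$n^{p/2}D(\pi,X_n\cup Y)\ge(1+\eta)^{-1}M(\eta,t)^{1/2}-n^{p/2}D(\pi-\pi_R,X_n)-o_P(1).$$
Let $n\to\infty$, $t\to\infty$, $\eta\to0$ and $R\to\infty$, in that order. ∎

### A.4 Proof of Corollary 1

Under $\mathbb P_n$, the difference $\Pi[g]-\Pi[f]$ has the law of $V_n^{1/2}(Z+z_n)$, where $Z$ is standard normal. By (2) and density of the states, $z_n\to0$ almost surely. Both claims now follow from Theorem 1, using $\log\Pr(|Z+z_n|\ge y)\sim-y^2/2$ as $y\to\infty$ for the first. ∎

### A.5 Proof of Theorem 2

Since $V_n\asymp V_n^0$, we may work with $D$.

**(i)** Under the uniform law, $s(x)$ is uniform on $[0,1]$. Given $u$, the transition operator $E_u$ is conditional expectation with respect to the $\sigma$-algebra generated by the Borel subsets of $\{s\le u\}$. Hence $P_a$ is reversible, and $E_uE_{u'}=E_{\min(u,u')}$.

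It follows that $P_a^j$ is the average of $E_{u^*}$, where $u^*$ is the minimum of $j$ independent draws from $a$. Note that $\mathbb Eu^*=\int_0^1(1-a)^j$. The total variation distance from $E_u(x,\cdot)$ to the uniform law is $u$ if $s(x)>u$, and $1$ otherwise. Also, the diagonal is null for the product law. Therefore
$$\mathbb Eu^*=\mathbb P(x_{1+j}=x_1)\le\beta_j\le2\,\mathbb Eu^*.$$
For $a(u)=u^{1/b}$, $\mathbb Eu^*$ is a beta integral of order $j^{-b}$.

Once the chain leaves a state it almost surely never returns, so $\rho(x)=a(s(x))$, which is positive almost everywhere. For $0<y\le1$ we have $\sum_jj^{p-1}(1-y)^j\le Cy^{-p}$. Divergence of $\sum_jj^{p-1}\beta_j$ therefore forces $\int\rho^{-p}=\infty$.

Apply Step 1 with $\sigma\equiv1$, and the lower bound in Lemma 3:
$$n^pD(1,X_n)^2\ge(1+\eta)^{-2}M(\eta,t)-o_P(1).$$
By (12) and Proposition 1, $G_\eta(u)\to\tau\kappa>0$. Fatou's lemma gives $M(\eta,t)\to\infty$ as $t\to\infty$, which proves (i).

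**(ii)** By (7) and Lemma 4(ii), $\mathbb E|\{v_n=v\}|\le C(nv)^{-b}$ for dyadic $v$. This set is either empty or has volume at least $v$. With $v_*=Rn^{-b/(b+1)}$, summing over dyadic $v$ gives
$$\mathbb P(\max v_n>v_*)\le Cn^{-b}v_*^{-b-1}=CR^{-b-1},$$
$$\mathbb E\int v_n^p\,1\{v_n\le v_*\}\le Cn^{-b}v_*^{p-b}=CR^{p-b}n^{-\gamma}.$$
Lemma 2 and Markov's inequality give $V_n=O_P(n^{-\gamma})$.

For the lower bound, consider the cube $\{s\le v\}$, which has volume $v$. To enter it from outside, the chain must draw $u<v$ and then land in the cube. This has probability at most $a(v)\,v=v^{1+1/b}$ per step. With $v=\epsilon n^{-b/(b+1)}$, the cube therefore misses $X_n$ with probability at least $1-\epsilon-\epsilon^{1+1/b}$. On this event, a rescaled bump function supported in the cube gives
$$D(1,X_n)^2\ge cv^{p+1}=c\,\epsilon^{p+1}n^{-\gamma}.$$
Since $\epsilon>0$ is arbitrary, $1/V_n=O_P(n^\gamma)$. ∎

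## References

Bandoni, E., Robert, C. P. and Stoehr, J. (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum.

Briol, F.-X., Oates, C. J., Cockayne, J., Chen, W. Y. and Girolami, M. (2017). On the sampling problem for kernel quadrature. *ICML*. arXiv:1706.03369.

Briol, F.-X., Oates, C. J., Girolami, M., Osborne, M. A. and Sejdinovic, D. (2019). Probabilistic integration: a role in statistical computation? *Statist. Sci.* 34. arXiv:1512.00933.

Cohort, P. (2004). Limit theorems for random normalized distortion. *Ann. Appl. Probab.* 14.

Douc, R. and Robert, C. P. (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* 39.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

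Ehler, M., Gräf, M. and Oates, C. J. (2019). Optimal Monte Carlo integration on closed manifolds. *Stat. Comput.* 29.

Giunti, A. (2021). Derivation of Darcy's law in randomly punctured domains. arXiv:2101.01046.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44. arXiv:2009.11275.

Mahsereci, M. and Karvonen, T. (2026). Bayesian quadrature. arXiv:2602.16218.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems.* Springer.

Sato, N. (2026). Asymptotic analysis of Dirichlet problems in supercritically perforated domains via quantification by torsional rigidity. arXiv:2610.33621.

Spitzer, F. (1964). *Principles of Random Walk.* Van Nostrand.

Stein, M. L. (1995). Predicting integrals of random fields using observations on a lattice. *Ann. Statist.* 23.

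Stein, M. L. (1999). *Interpolation of Spatial Data.* Springer.
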